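# Multiple Kernel Learning with MMD-Proportional Weights: Generalization Bounds Independent of the Number of Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Badiei Khuzani, Ren, Vasudevan and Xing proposed to mix $m$ base kernels in proportion to their empirical maximum mean discrepancies (MMD), and then to train a classifier on the same $n$ observations. We ask how much this reuse of the data can overfit. The known rate for convex combinations of kernels is $\sqrt{\log m/n}$. We prove that for this rule, with balanced classes, the rate is $1/\sqrt n$ for any number of bounded kernels and any distribution. More generally, for weights proportional to a nondecreasing log-concave function $\psi$ of the standardized MMD, we determine the worst-case generalization gap up to universal constants. It is $\min\{r_\psi,\sqrt{\log 2m},\sqrt n\}/\sqrt n$, where $r_\psi$ is the least level $r\ge1$ with $(\log\psi)'(r)\le r$. When the kernels are then approximated by $D$ random Fourier features each, the choice of MMD estimator matters. The V-statistic retains the rate $1/\sqrt n$ for every $D$. The clipped U-statistic can incur an additional term $1/\sqrt D$, which is tight up to a factor $\sqrt{\log D}$.

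## 1. Introduction

Kernel methods reduce nonlinear classification to a convex problem, but leave the choice of kernel to the user. Multiple kernel learning makes this choice from the data by forming a convex combination of $m$ base kernels. Since the data are then used twice, the training error becomes more optimistic. Cortes, Mohri and Rostamizadeh [2] showed that the complexity of the resulting class has order $\sqrt{\log m/n}$, and that this order cannot be improved.

Badiei Khuzani et al. [1] proposed a rule that needs no optimization. They score each base kernel by a U-statistic estimate of the MMD [3] between the two classes, and normalize the scores to sum to one. They then train a support vector machine on random Fourier features [4] of the mixture. Their complexity calculation holds the weights fixed, so it does not address the dependence of the weights on the training sample.

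This dependence looks dangerous. A kernel receives more weight when it fits the training labels better, and a large dictionary contains kernels that fit them by chance. For independent kernels one expects the lucky ones to be outvoted by the rest. A dictionary may, however, have arbitrary correlations, scales and repetitions. The normalizing sum can be arbitrarily small, and the weights can even encode the entire positive class (Remark 4.4).

In this paper, we show that no dictionary makes the rule overfit. Uniformly over a ball of the learned reproducing kernel Hilbert space (RKHS), the generalization gap has the same worst-case order as for a single fixed kernel. We also find the exact order for all monotone log-concave weightings, including powers, softmax and hard screening. Finally, we determine when the conclusion survives the use of random features.

### 1.1. Prior Works on Kernel Learning and Selection Bias

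Bounds of order $\sqrt{\log m/n}$ for the class of all mixtures appear in [2, 5, 6]. Maurer and Pontil [7] replace $m$ by a ratio of traces, which equals $m$ for normalized kernels. Proportional weighting heuristics are surveyed in [8]. The closest one is the independent alignment rule of Cortes et al. [9], who also give stability bounds for two-stage ridge regression in terms of the change in the weights when one observation is replaced. We know of no earlier bound over the learned ball that is free of $m$ for these rules and arbitrary dictionaries.

Selection bias can also be bounded by mutual information [10], conditional mutual information [11], or PAC-Bayesian arguments, which are applied to kernel learning in [12]. For a softmax of a stable score, bounds free of $m$ for a sampled index follow from differential privacy [13]. The rule of [1] has no such stability, and its relative entropy to every fixed prior can be of order $n\log n$. Biau [14] studies the bias of the largest of several correlated Gaussian statistics, and of the first independent statistic to cross a threshold.

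Our main tool is a stopped random sample of the dictionary. It was suggested by the rejection-sampling representation of a channel in [15]. We also use the conditioning on a doubled sample from [11], and the operator approximation argument for random features from [16]. Our proofs use no result of [1].

Section 2 fixes the setting and Section 3 defines the weighting rules. Section 4 states the results and Section 5 discusses their limits. The proofs are in the appendices.

## 2. Preliminaries

**Notation and Definitions.** We write $[m]=\{1,\dots,m\}$ and $\Sigma_m$ for the probability simplex. Nonnegative vectors are identified with measures on $[m]$. The $\varepsilon_i$ are independent uniform signs, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive universal constants. Feature maps are measurable and Hilbert spaces are separable.

The labels $y_1,\dots,y_n\in\{\pm1\}$ are fixed, with class sizes $n_+,n_-\ge2$. The inputs $X_i$ are independent, with law $P$ if $y_i=1$ and law $Q$ otherwise. Random labels reduce to this model by conditioning. Put
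$$\sigma=\Big(\frac1{n_+}+\frac1{n_-}\Big)^{1/2},\qquad a_i=\frac1{\sigma n_{y_i}},\qquad\text{so that }\sum_i a_i^2=1 .$$
For balanced classes, $\sigma=2/\sqrt n$.

### 2.1. Risk Minimization with Mixtures of Kernels

For a loss $L$, the class-balanced risk and its empirical version are
$$\mathcal L(f)=\tfrac12\mathbb E_PL(1,f(X))+\tfrac12\mathbb E_QL(-1,f(X)),\qquad \hat{\mathcal L}(f)=\frac\sigma2\sum_i a_iL(y_i,f(X_i)).$$
Other class weights can be absorbed into $L$. For a possibly data-dependent class $\mathcal F$, let
$$\operatorname{Gap}(\mathcal F)=\sup_{f\in\mathcal F}|\mathcal L(f)-\hat{\mathcal L}(f)|.$$

The base kernels $k_1,\dots,k_m$ have feature maps $\phi_1,\dots,\phi_m$. For $w\in\Sigma_m$, we denote by $\mathcal F_w(R)$ the ball of radius $R$ in the RKHS of $k_w=\sum_\ell w_\ell k_\ell$.

If $k_\ell(x,x')=\mathbb E\cos\langle\zeta,x-x'\rangle$ for a random frequency $\zeta$, a random Fourier feature of $k_\ell$ is $\sqrt2\cos(\langle\zeta,x\rangle+b)$, with $b$ independent and uniform on $[0,2\pi]$. Draw $D$ features $\varphi_{\ell j}$ for each kernel, independently of each other and of the data. The features used in Algorithm 1 of [1] generate the class
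$$\mathcal F_w^D(R)=\Big\{\sum_{\ell,j}\beta_{\ell j}\sqrt{w_\ell/D}\,\varphi_{\ell j}:\ |\beta|\le R\Big\}.$$

## 3. Kernel Weighting by Two-Sample Scores

In units of $\sigma$, the population MMD and its V-statistic estimate are
$$\theta_\ell=\Big\|\sum_i a_iy_i\,\mathbb E\phi_\ell(X_i)\Big\|,\qquad v_\ell=\Big\|\sum_i a_iy_i\phi_\ell(X_i)\Big\|.$$
The unbiased U-statistic $U_\ell$ for the squared MMD omits the diagonal terms from the two within-class averages. Expanding the square gives
$$U_\ell=\sigma^2v_\ell^2-\frac{s_+^2}{n_+-1}-\frac{s_-^2}{n_--1},$$
where $s_\pm^2$ are the empirical variances of $\phi_\ell$ in the two classes. When $k_\ell(x,x)\le1$, it follows that $v_\ell^2-4\le U_\ell/\sigma^2\le v_\ell^2$. The same inequalities hold for the paired statistic in Eq. (4.6) of [1]. Since $U_\ell$ may be negative, we clip it before taking a square root. We call $v_\ell$ the *V-score* and $\sqrt{\max(U_\ell,0)}/\sigma$ the *U-score*.

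**Definition 3.1. (Link and Critical Level)** A *link* is a nondecreasing log-concave function $\psi:[0,\infty)\to[0,\infty)$ that is not identically zero. Given scores $t_\ell\ge0$, it defines the weights
$$\hat w_\ell=\frac{\psi(t_\ell)}{\sum_j\psi(t_j)}.\tag{3.1}$$
If the denominator vanishes, all weight goes to the first index of maximal score. Using right derivatives, the *critical level* of $\psi$ is
$$r_\psi=\inf\{r\ge1:\ \psi(r)>0,\ (\log\psi)'(r)\le r\}.$$

| Rule | $\psi(t)$ | $r_\psi$ |
|---|---|---|
| MMD-proportional [1, Eq. (4.8)] | $t$ | $1$ |
| Power | $t^p$ | $\max(1,\sqrt p)$ |
| Softmax | $e^{\gamma t}$ | $\max(1,\gamma)$ |
| Screen and average | $\mathbb 1\{t\ge\tau\}$ | $\max(1,\tau)$ |

Write $r=r_\psi$. The slope of $\log\psi$ is nonincreasing, which gives two properties.

- **(L1)** On $(r,\infty)$, $\psi$ is positive and $\log\psi$ is $r$-Lipschitz.
- **(L2)** If $r>1$ and $0\le s<t<r$, then $\psi(s)\le e^{-r(t-s)}\psi(t)$.

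## 4. Theoretical Results: Generalization Bounds, Worst-Case Rate, and Random Features

### 4.1. Technical Assumptions

- **(A1)** $k_\ell(x,x)\le1$ for all $\ell$ and $x$.
- **(A2)** The scores satisfy $|t_\ell-v_\ell|\le2$. This includes the U-score and the V-score.
- **(A3)** $L(y,\cdot)$ is $K$-Lipschitz for $y=\pm1$.

These assumptions are in force throughout. For $\delta\in(0,1)$, put
$$\kappa=4r_\psi+\sqrt{2\log(24/\delta)}.$$

### 4.2. Generalization Bounds and the Worst-Case Rate

**Theorem 4.1. (Generalization Bound Independent of $m$)** *For every link, every finite dictionary and all $P,Q$, with probability at least $1-\delta$,*
$$\operatorname{Gap}(\mathcal F_{\hat w}(R))\le13\,KR\,\sigma\kappa .$$
*In particular, for the rule of [1] with balanced classes, the gap is at most $CKR\sqrt{\log(2/\delta)/n}$.*

*Proof.* See Section A.1. □

The idea is as follows. Draw kernels at random, and stop as soon as the expected largest score reaches $\kappa$. One kernel adds at most a constant to the complexity, so the stopped set has complexity $O(\kappa)$. Yet it is already likely to contain a score above $r_\psi$. Beyond that level, the link grows too slowly for rarer and luckier kernels to take over the mixture.

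**Corollary 4.1.1. (Accuracy of the Weighted Scores)** *With probability at least $1-\delta$, $\sum_\ell\hat w_\ell(t_\ell-\theta_\ell)^2\le(27\kappa)^2$.*

For example, screen the kernels at a level $\tau\ge1$. At any fixed confidence, the surviving scores have root mean squared error $O(\tau)$, under arbitrary dependence and with no multiplicity correction.

The next theorem shows that the critical level is the right quantity for every link.

**Theorem 4.2. (Worst-Case Rate)** *Let $n_+=n_-$, and use either the U-score or the V-score. Let $\mathfrak G(n,m,\psi)$ be the supremum of $\mathbb E\operatorname{Gap}(\mathcal F_{\hat w}(R))/(KR)$ over all distributions, dictionaries of size $m$, losses and radii. Then*
$$c\,\frac{\omega}{\sqrt n}\le\mathfrak G(n,m,\psi)\le C\,\frac{\omega}{\sqrt n},\qquad\omega=\min\{r_\psi,\sqrt{\log2m},\sqrt n\}.$$
*The lower bound holds already for shift-invariant kernels and for the gap of the empirical hinge-risk minimizer in $\mathcal F_{\hat w}(1)$.*

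*Proof.* See Section A.2. □

For $\psi(t)=t^p$ with $p\ge1$, the rate is $\sqrt{\min(p,\log 2m,n)/n}$. The classical rate thus returns only when $p$ is of order $\log m$, and in particular when one selects the kernel with the largest MMD.

### 4.3. Random Fourier Features

As in Algorithm 1 of [1], we now compute the scores from the exact kernels and train on random features.

**Theorem 4.3. (U-Statistics versus V-Statistics)**

*(i) For every link and every score satisfying (A2), with probability at least $1-2\delta$,*
$$\operatorname{Gap}(\mathcal F^D_{\hat w}(R))\le23\,KR\,\sigma\kappa+5KR\sqrt{\log(eD/\delta)/D}.$$

*(ii) Let $\psi(t)=t$, and use the U-score and the hinge loss. For every $n_+=n_-\ge2$ there are $P,Q$ and a shift-invariant dictionary such that, for every $D\ge1$ and $R\ge\sqrt{2D}$, with probability at least $1/5$,*
$$\operatorname{Gap}(\mathcal F^D_{\hat w}(R))\ge\frac{R}{9\sqrt D}.$$

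*(iii) Let $\psi(t)=t$, and use the V-score. For every $D\ge1$, with probability at least $1-\delta$,*
$$\operatorname{Gap}(\mathcal F^D_{\hat w}(R))\le13\,KR\,\sigma\kappa.$$

*Proof.* See Section A.3. □

For balanced classes, the two estimates of the squared MMD differ by $O(1/n)$. Nevertheless, for fixed $D$ and $R\ge\sqrt{2D}$, the worst-case gap tends to zero with $n$ for the V-score and does not for the U-score.

**Remark 4.4.** In the example of part (ii), with probability at least $7/8$, $\hat w$ is a point mass that identifies all the positive training points. For every fixed prior $\pi$, it has $\mathrm{KL}(\hat w\|\pi)\ge n_+\log n_+$ with probability at least $3/4$. Theorem 4.1 therefore cannot be obtained by bounding this relative entropy.

## 5. Discussion and Concluding Remarks

With exact kernels, MMD-proportional weighting needs neither sample splitting nor a penalty for the size of the dictionary. With random features, this remains true if the diagonal terms of the estimator are kept. It also remains true if the scores are computed from the features used for training, since Theorem 4.1 then applies conditionally on the features, after rescaling.

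We have not optimized the constants, so the improvement over $\sqrt{\log m}$ is one of order and is not numerical for moderate $m$. Our bounds concern estimation error only, and many irrelevant kernels can still dilute a useful one. Theorem 4.3(ii) concerns the uniform gap rather than the gap of a particular minimizer. A factor $\sqrt{\log D}$ separates it from part (i).

## Appendix A

Throughout, $r=r_\psi$, so that $\kappa\ge4r\ge4$ and $e^{-\kappa^2/2}\le\delta/24$. Define
$$\Delta_\ell=\Big\|\sum_ia_iy_i\big(\phi_\ell(X_i)-\mathbb E\phi_\ell(X_i)\big)\Big\|,\qquad\Gamma_\ell=\Big\|\sum_ia_i\varepsilon_i\phi_\ell(X_i)\Big\|.$$
Both have second moment at most $1$. By (A2), $|t_\ell-\theta_\ell|\le\Delta_\ell+2$. For $B\subseteq[m]$, we write $v(B),\Delta(B),\Gamma(B)$ for the maxima over $B$, taken to be zero if $B$ is empty.

We use McDiarmid's inequality [17] in the following form. If a function $F$ of independent variables changes by at most $c_i$ when the $i$th variable changes, then $\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2\sum c_i^2/8}$ for all real $\lambda$. With $c_i=2a_i$, this gives
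$$\mathbb Ee^{\lambda(F-\mathbb EF)}\le e^{\lambda^2/2}\qquad\text{for }F\in\{v(B),\Delta(B),\Gamma(B)\}.\tag{A.1}$$
We also have
$$\mathbb E\Delta(B)\le2\,\mathbb Ev(B),\qquad\mathbb E\Gamma(B)\le2\,\mathbb E\Delta(B)+\sqrt2.\tag{A.2}$$
The first bound follows from $\Delta_\ell\le v_\ell+\theta_\ell$ and $\theta_\ell\le\mathbb Ev_\ell$. For the second, split $\phi_\ell(X_i)$ into its centered part and its mean. Independent centered vectors in a Banach space satisfy $\mathbb E\|\sum\varepsilon_iV_i\|\le2\mathbb E\|\sum V_i\|$ [18, Lemma 6.3], and we apply this to the maximum norm over $B$. The means contribute at most $\sum_{y=\pm1}\mathbb E|\sum_{i:y_i=y}a_i\varepsilon_i|\le\sqrt2$.

### A.1. Proof of Theorem 4.1

We need three lemmas. The first is the standard Rademacher bound. For $W\subseteq\Sigma_m$, put
$$\mathcal R(W)=\mathbb E\sup_{w\in W}\Big(\sum_\ell w_\ell\Gamma_\ell^2\Big)^{1/2}.$$

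**Lemma A.1. (Fixed Sets of Weights)** *Let $W$ be nonrandom and $G=\operatorname{Gap}(\bigcup_{w\in W}\mathcal F_w(R))$. Then $\mathbb EG\le2\sigma KR\,\mathcal R(W)$, and for $s\ge0$,*
$$\mathbb P\{G>\sigma KR(\mathcal R(W)+s)\}\le2e^{-2s^2}.$$

*Proof.* The reproducing property gives $\sup_{f\in\mathcal F_w(R)}\sum_ia_i\varepsilon_if(X_i)=R(\sum_\ell w_\ell\Gamma_\ell^2)^{1/2}$. By symmetrization and contraction [18], each of the two one-sided gaps has mean at most $\sigma KR\,\mathcal R(W)$. Each is nonnegative, since $f=0$ is allowed, and changes by at most $\sigma KRa_i$ when $X_i$ changes. Apply McDiarmid's inequality. □

For a measure $\mu$ on $[m]$ with positive entries and arbitrary total mass, let
$$W(\mu)=\Big\{w\in\Sigma_m:\ \sum_\ell w_\ell^2/\mu_\ell\le e^{6\kappa^2}\Big\}.$$

**Lemma A.2. (Change of Measure)** *Suppose that $\xi\ge0$ and $\mu\{\ell:\Gamma_\ell>\xi+u\}\le e^{-\kappa u}$ for all $u\ge0$. Then every $w\in W(\mu)$ satisfies $(\sum_\ell w_\ell\Gamma_\ell^2)^{1/2}\le\xi+6\kappa+1$.*

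*Proof.* By Cauchy–Schwarz, $w(A)\le e^{3\kappa^2}\mu(A)^{1/2}$ for every $A$. Hence $w\{\ell:\Gamma_\ell>\xi+6\kappa+u\}\le e^{-\kappa u/2}$. Integration gives $\sum_\ell w_\ell(\Gamma_\ell-\xi-6\kappa)_+^2\le8/\kappa^2\le1$. Conclude by the triangle inequality in $L^2(w)$. □

**Lemma A.3. (Stopped Samples)** *Let $\ell_1,\ell_2,\dots$ be i.i.d. with law $\pi$ on $[m]$, and let $T\ge1$ be an almost surely finite stopping time with integer median $J$. Put $B=\{\ell_1,\dots,\ell_T\}$, $\mu=J\pi$ and $h(A)=\mathbb P(B\cap A\ne\emptyset)$. For every $A\subseteq[m]$:*

*(a) if $h(A)\ge3/4$, then $\mu(A)\ge1/4$;*

*(b) if $h(A)\le1/4$, then $\mu(A)\le4h(A)$.*

*Proof.* Part (a) follows from $h(A)\le\mathbb P(T>J)+J\pi(A)\le\frac12+\mu(A)$.

For (b), let $\tau$ be the first $j$ with $\ell_j\in A$. The event $\{\tau\ge j,T\ge j\}$ depends only on $\ell_1,\dots,\ell_{j-1}$. For $j\le J$, its probability is at least $\mathbb P(T\ge j)-\mathbb P(\tau\le T)\ge\frac12-h(A)$. Therefore
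$$h(A)\ge\sum_{j\le J}\mathbb P(\tau=j,\,T\ge j)\ge J\pi(A)\big(\tfrac12-h(A)\big)\ge\mu(A)/4.\qquad\square$$

We now prove the theorem. It suffices to construct a nonrandom set $W$ with
$$\mathcal R(W)\le12\kappa,\qquad\mathbb P(\hat w\notin W)\le2\delta/3,\tag{A.3}$$
and to apply Lemma A.1 with $s=\kappa$.

Consider the deterministic set function $g(B)=\mathbb Ev(B)$. If $g([m])<\kappa$, then (A.2) shows that $W=\Sigma_m$ satisfies (A.3). Assume from now on that $g([m])\ge\kappa$.

**Step 1: the reference measure.** Let $\pi_\ell$ be proportional to $\psi(\theta_\ell+2r)$, which is positive by (L1). Sample from $\pi$ independently of the data and the signs. Stop at the first time $T$ at which $g(\{\ell_1,\dots,\ell_T\})\ge\kappa$. This time is almost surely finite. Take $B,\mu,h$ from Lemma A.3, and set $W=W(\mu)$. We write $\mathbb P_B,\mathbb E_B$ for averages over $B$ alone.

The set drawn before time $T$ has $g<\kappa$, and the last kernel has $\mathbb E\Delta_\ell,\mathbb E\Gamma_\ell\le1$. By (A.2), every possible value of $B$ satisfies
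$$\mathbb Ev(B)\ge\kappa,\qquad\mathbb E\Delta(B)\le2\kappa+1,\qquad\mathbb E\Gamma(B)\le4\kappa+\sqrt2+1\le5\kappa.\tag{A.4}$$

**Step 2: the complexity of $W$.** Put $\xi=\kappa^{-1}\log(4\,\mathbb E_Be^{\kappa\Gamma(B)})$. Markov's inequality gives $h\{\ell:\Gamma_\ell>\xi+u\}\le e^{-\kappa u}/4$ for $u\ge0$. By Lemma A.3(b), the hypothesis of Lemma A.2 holds. Jensen's inequality, (A.1) and (A.4) yield
$$\mathbb E\xi\le\kappa^{-1}\big(\log4+5\kappa^2+\kappa^2/2\big)\le5.5\kappa+1.$$
Thus $\mathcal R(W)\le11.5\kappa+2\le12\kappa$.

**Step 3: two likely events.** Consider the following conditions on the data:
$$\mathbb P_B\{v(B)\le r+2\}\le\tfrac18,\qquad\mathbb E_Be^{\kappa\Delta(B)}\le\tfrac18e^{4\kappa^2}.\tag{A.5}$$
By (A.1) and (A.4), the first left-hand side has mean at most $e^{-(\kappa-r-2)^2/2}\le\delta/24$. The second has mean at most $e^{2\kappa^2+\kappa+\kappa^2/2}\le e^{3\kappa^2}$. By Markov's inequality, each condition fails with probability at most $\delta/3$.

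**Step 4: the conditions (A.5) imply $\hat w\in W$.** Put
$$\rho_\ell=\frac{\psi(t_\ell)}{\psi(\theta_\ell+2r)},\qquad Z=\sum_\ell\mu_\ell\rho_\ell.$$
Then $\hat w_\ell=\mu_\ell\rho_\ell/Z$ whenever $Z>0$. Since $|t_\ell-\theta_\ell|\le\Delta_\ell+2r$, monotonicity and (L1) give
$$\rho_\ell\le e^{r\Delta_\ell}\ \text{ for all }\ell,\qquad\rho_\ell\ge e^{-r(\Delta_\ell+4r)}\ \text{ if }t_\ell>r.\tag{A.6}$$

Let $A=\{\ell:v_\ell>r+2,\ \Delta_\ell\le4\kappa\}$. The set $B$ meets $A$ whenever $v(B)>r+2$ and $\Delta(B)\le4\kappa$. By (A.5), $h(A)\ge3/4$, so $\mu(A)\ge1/4$ by Lemma A.3(a). On $A$ we have $t_\ell>r$. Hence
$$Z\ge\tfrac14e^{-4r\kappa-4r^2}\ge e^{-3\kappa^2/2}.$$

The second condition in (A.5) and Lemma A.3(b) also give $\mu\{\ell:\Delta_\ell>4\kappa+u\}\le e^{-\kappa u}$ for $u\ge0$. Since $\rho_\ell^2\le e^{\kappa\Delta_\ell/2}$ by (A.6),
$$\sum_{\ell:\Delta_\ell>4\kappa}\mu_\ell\rho_\ell^2\le e^{2\kappa^2}\Big(1+\int_0^\infty\frac\kappa2e^{\kappa u/2}e^{-\kappa u}\,du\Big)=2e^{2\kappa^2}.$$
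All other indices have $\rho_\ell\le e^{\kappa^2}$. Consequently
$$\sum_\ell\frac{\hat w_\ell^2}{\mu_\ell}\le\frac{e^{\kappa^2}}{Z}+\frac{2e^{2\kappa^2}}{Z^2}\le3e^{5\kappa^2}\le e^{6\kappa^2}.$$
This proves (A.3) and the theorem. □

For Corollary 4.1.1, take $L(y,z)=-yz$ and $R=1$. The gap then equals $\frac\sigma2(\sum_\ell\hat w_\ell\Delta_\ell^2)^{1/2}$. The claim follows from $|t_\ell-\theta_\ell|\le\Delta_\ell+2$ and $26\kappa+2\le27\kappa$. □

### A.2. Proof of Theorem 4.2

**A.2.1. The Upper Bound.** Integrating the tail bound of Theorem 4.1 gives the term $r_\psi$. By (A.1), $\mathcal R(\Sigma_m)=\mathbb E\max_\ell\Gamma_\ell\le1+\sqrt{2\log m}$, so Lemma A.1 gives the term $\sqrt{\log2m}$. Finally, the gap never exceeds $2KR$.

**A.2.2. The Lower Bound.** Let $P=Q$ be uniform on $\{\pm1\}^m$, and take the hinge loss with $R=1$. Since $|f|\le1$, the loss equals $1-yf(x)$, and the empirical minimizer is the kernel mean classifier (cf. [19]). Every $f$ has risk $1$, so the gap of the minimizer is
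$$n^{-1/2}\Big(\sum_\ell\hat w_\ell v_\ell^2\Big)^{1/2}.\tag{A.7}$$
We use the standard binomial estimate
$$\mathbb P\Big(n^{-1/2}\Big|\sum_i\varepsilon_i\Big|\ge s\Big)\ge e^{-C_0s^2}\qquad(1\le s\le\sqrt n),$$
where $C_0\ge1$ is universal. Put $u=\omega/(20C_0)$.

If $u<4$, let all $m$ kernels equal $\cos(\frac\pi2(x_1-x_1'))$, which is $x_1x_1'$ on the cube. By Khintchine's inequality, (A.7) has mean at least $1/\sqrt{2n}$. This suffices because $\omega<80C_0$.

If $u\ge4$, take $k_\ell(x,x')=\cos(\frac\pi2(x_\ell-x'_\ell))$. The $v_\ell$ are now independent copies of $n^{-1/2}|\sum_i\varepsilon_i|$. Let $H=\{\ell:v_\ell\ge3u\}$ and $S=\{\ell:v_\ell<u\}$. The size of $H$ is binomial, with success probability $q\ge e^{-9C_0u^2}\ge e^{-\omega u/2}$. Since $m\ge e^{\omega^2}/2$, we have $mq\ge8$. By Chebyshev's inequality, $|H|\ge mq/2$ with probability at least $1/2$. We work on this event.

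The scores are at least $3u-2$ on $H$ and below $u+2$ on $S$. If $\psi(3u-2)=0$, then Definition 3.1 gives $\hat w(S)=0$. Otherwise we apply (L2), noting that $3u-2<r$ and $(3u-2)-(u+2)\ge u$:
$$\hat w(S)\le\frac{m\,\psi(u+2)}{(mq/2)\,\psi(3u-2)}\le2e^{\omega u/2-ru}\le\frac12.$$
In both cases (A.7) is at least $u/\sqrt{2n}$. □

### A.3. Proof of Theorem 4.3

**A.3.1. Part (i).** Condition on the data. Let $\nu=(P+Q+\hat P+\hat Q)/4$, where $\hat P,\hat Q$ are the empirical class distributions. On $L^2(\nu)$ define
$$\hat{\mathsf T}=\sum_{\ell,j}\frac{\hat w_\ell}D\,\varphi_{\ell j}\otimes\varphi_{\ell j}.$$
Its mean $\mathsf T$ is the integral operator of $k_{\hat w}$, and $\operatorname{tr}\mathsf T\le1$. Set
$$\eta=\frac1{\log(eD/\delta)},\qquad\lambda=\frac2{D\eta},\qquad Y=(\mathsf T+\lambda)^{-1/2}\hat{\mathsf T}(\mathsf T+\lambda)^{-1/2}.$$
Then $Y$ is a sum of independent positive operators of norm at most $\eta\le1$. Moreover $\mathbb EY\preceq I$ and $\operatorname{tr}\mathbb EY\le1/\lambda$.

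For a sum of independent positive matrices of norm at most $\eta$, Tropp [20, Lemmas 3.4 and 5.8] proves $\mathbb E\operatorname{tr}e^{Y/\eta}\le\operatorname{tr}e^{(e-1)\mathbb EY/\eta}$. Subtract $\operatorname{tr}I$ from both sides, and use $e^{sx}-1\le xe^s$ for $x\in[0,1]$. Markov's inequality gives
$$\mathbb P(\|Y\|>3)\le\frac{e^{(e-1)/\eta}}{\lambda(e^{3/\eta}-1)}\le\frac2\lambda e^{-1/\eta}\le\delta.$$
The bound does not involve the dimension, so it extends to $L^2(\nu)$ through increasing finite-dimensional compressions.

Suppose that $\|Y\|\le3$. The support function of $\mathcal F^D_{\hat w}(R)$ in $L^2(\nu)$ then satisfies
$$R\langle z,\hat{\mathsf T}z\rangle^{1/2}\le\sqrt3R\langle z,\mathsf Tz\rangle^{1/2}+\sqrt{3\lambda}\,R\|z\|.$$
The right side is the support function of the sum of $\mathcal F_{\hat w}(\sqrt3R)$ and the $L^2(\nu)$ ball of radius $\sqrt{3\lambda}R$. This sum is convex and weakly compact, so it contains $\mathcal F^D_{\hat w}(R)$. Changing $f$ by a function $z$ changes $\mathcal L(f)-\hat{\mathcal L}(f)$ by at most $2K\|z\|_{L^1(\nu)}$. Hence
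$$\operatorname{Gap}(\mathcal F^D_{\hat w}(R))\le\operatorname{Gap}(\mathcal F_{\hat w}(\sqrt3R))+2KR\sqrt{3\lambda}.$$
Theorem 4.1 completes the proof, since $13\sqrt3<23$ and $2\sqrt6<5$. □

**A.3.2. Part (ii).** Write $n_0=n_+=n_-$ and $M=8n_0^2$. Identify $x\in[2M]$ with the $x$th basis vector of $\mathbb R^{2M}$. Let $P$ be uniform on $[M]$ and $Q$ uniform on $[2M]\setminus[M]$.

The dictionary has one kernel $k_A$ for each $A\subset[M]$ of size $n_0$. Its frequency $\zeta\in\mathbb R^{2M}$ is of one of two types.

- *First type, with probability $3/4$.* The coordinates are independent. The coordinate $\zeta_x$ is uniform on $\{0,\pi\}$ for $x\in A$, and uniform on $\{\pm\pi/2\}$ for $x\notin A$.
- *Second type, with probability $1/4$.* Choose a pair $x<x'$ in $[M]$, with probability proportional to $n_0^{-2}$ if both points lie in $A$ and to $1$ otherwise. Draw all coordinates independently and uniformly from $\{0,\pi\}$. Then reset $\zeta_{x'}$ to $\zeta_x$ if both points lie in $A$, and to $\zeta_x+\pi$ otherwise.

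For distinct points, the first type contributes zero to $k_A(x,x')=\mathbb E\cos(\zeta_x-\zeta_{x'})$. The second type contributes only when $\{x,x'\}$ is the chosen pair. Thus, for some $\alpha>0$ and all $x\ne x'$,
$$k_A(x,x')=\begin{cases}\alpha/n_0^2&\text{if }x,x'\in A,\\-\alpha&\text{if }x,x'\in[M]\text{ are not both in }A,\\0&\text{otherwise.}\end{cases}$$

With probability at least $1-n_0^2/M=7/8$, all observations are distinct. Let $A^*$ then be the set of positive observations. Only pairs within $A^*$ contribute to $U_A$, so $U_{A^*}>0$. If $A\ne A^*$, some unordered pair has kernel value $-\alpha$, while the positive values sum to less than $\alpha$. Hence $U_A<0$, and $\hat w$ is the point mass at $A^*$.

Consider the first feature $\varphi$ of $k_{A^*}$. With conditional probability $\frac34\cdot\frac13$, its frequency is of the first type and its phase satisfies $|\cos b|\le1/2$. Put $f=R\varphi/\sqrt D$ and $\Lambda=R\sqrt{2/D}\ge2$. Both $f$ and $-f$ lie in $\mathcal F^D_{\hat w}(R)$. On $A^*$ we have $|f|=\Lambda|\cos b|\le\Lambda/2$. At every other point, $|f|=\Lambda|\sin b|\ge\sqrt3\Lambda/2$.

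The average of the hinge losses of $f$ and $-f$ is $\frac12(1+\max(1,|f|))$. It is constant on the negative class. The average of $\mathcal L-\hat{\mathcal L}$ over $\pm f$ is therefore at least
$$\frac14\Big(1-\frac{n_0}M\Big)\frac{\sqrt3-1}2\,\Lambda\ge\frac R{9\sqrt D}.$$
These events occur together with probability at least $7/32>1/5$. □

For Remark 4.4, condition on the observations being distinct. Then $A^*$ is uniform over $m=\binom M{n_0}\ge(8n_0)^{n_0}$ sets. Any fixed prior gives it mass more than $8/m$ with probability at most $1/8$. Otherwise the relative entropy is at least $\log(m/8)\ge n_0\log n_0$.

**A.3.3. Part (iii).** We use the following lemma, proved in Appendix B.

**Lemma A.4. (Weights Proportional to Seminorms)** *Let $N_1,\dots,N_m$ be seminorms on $\mathbb R^d$, and let $\|x\|=\sum_\ell N_\ell(x)$. Define $w_\ell(x)=N_\ell(x)/\|x\|$, and let $w(x)$ be the point mass at $1$ if $\|x\|=0$. For every integer $q\ge1$ there is a positive probability vector $\pi$ such that*
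$$\mathbb P\Big\{\sum_\ell w_\ell(\varepsilon)^2/\pi_\ell>370q^4\Big\}\le\frac{11}q.$$

We prove a stronger statement than part (iii). Let $\tilde k_1,\dots,\tilde k_m$ be any fixed kernels satisfying (A1), possibly unrelated to the kernels that define $\hat w$. Let $\tilde{\mathcal F}_w$ be the ball of radius $R$ for $\sum_\ell w_\ell\tilde k_\ell$. We claim that
$$\mathbb P\{\operatorname{Gap}(\tilde{\mathcal F}_{\hat w})>9\sigma KR\kappa\}\le\delta.\tag{A.8}$$
To deduce part (iii), condition on the features. Apply (A.8) with radius $\sqrt2R$ and $\tilde k_\ell(x,x')=\frac1{2D}\sum_j\varphi_{\ell j}(x)\varphi_{\ell j}(x')$, and note that $9\sqrt2<13$.

Let $\hat{\mathcal L}'$ be the empirical risk on an independent copy $X'$ of the sample. For a fixed $f$ with $|f|\le R$, Chebyshev's inequality gives $|\hat{\mathcal L}'(f)-\mathcal L(f)|\le\sigma KR$ with probability at least $1/2$. Applying this conditionally on $X$ shows that the probability in (A.8) is at most
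$$2\,\mathbb P\Big\{\sup_{f\in\tilde{\mathcal F}_{\hat w}}|\hat{\mathcal L}'(f)-\hat{\mathcal L}(f)|>8\sigma KR\kappa\Big\}.\tag{A.9}$$

Represent $(X_i,X_i')$ as $(Z_{i,\varepsilon_i},Z_{i,-\varepsilon_i})$, where $Z_{i,\pm}$ are independent copies of $X_i$, and condition on $Z$. The vector $\sum_ia_iy_i\phi_\ell(X_i)$ is an affine function of the signs. Hence $v_\ell=N_\ell(1,\varepsilon_1,\dots,\varepsilon_n)$ for a seminorm $N_\ell$ on $\mathbb R^{n+1}$. Seminorms are even, so replacing the leading $1$ by an independent sign does not change the law of $\hat w$.

Apply Lemma A.4 with $q=\lceil88/\delta\rceil$. Since $e^{6\kappa^2}\ge e^{96}(24/\delta)^{12}\ge370q^4$, we obtain a probability vector $\pi$, depending only on $Z$, with $\mathbb P(\hat w\notin W(\pi)\mid Z)\le\delta/8$.

Define $\tilde\Gamma_\ell$ like $\Gamma_\ell$, using $\tilde k_\ell$ and either of the fixed samples $Z_{\cdot,+}$ and $Z_{\cdot,-}$. Lemma A.2 applies with $\xi=\kappa^{-1}\log\sum_\ell\pi_\ell e^{\kappa\tilde\Gamma_\ell}$, and (A.1) gives $\mathbb E\xi\le1+\kappa/2$. Thus
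$$\mathbb E\sup_{w\in W(\pi)}\Big(\sum_\ell w_\ell\tilde\Gamma_\ell^2\Big)^{1/2}\le7\kappa.$$
Now write
$$\hat{\mathcal L}'(f)-\hat{\mathcal L}(f)=\frac\sigma2\sum_ia_i\varepsilon_i\big[L(y_i,f(Z_{i,-}))-L(y_i,f(Z_{i,+}))\big].$$
Apply contraction to the two terms separately. Each one-sided supremum over $\bigcup_{w\in W(\pi)}\tilde{\mathcal F}_w$ then has mean at most $7\sigma KR\kappa$. It changes by at most $2\sigma KRa_i$ when $\varepsilon_i$ flips, so it exceeds $8\sigma KR\kappa$ with probability at most $e^{-\kappa^2/2}\le\delta/24$. Therefore (A.9) is at most $2(\delta/8+\delta/12)\le\delta$. □

## Appendix B

### B.1. Proof of Lemma A.4

The difficulty is that $\|\varepsilon\|$ may be far below its mean with constant probability. We show that this is caused by at most $q$ directions, which can be treated deterministically.

Write $\|x\|=\max_{z\in\mathcal K}\langle z,x\rangle$, where $\mathcal K$ is compact, convex and symmetric. For $j=1,\dots,q$, choose $z_j$ of maximal Euclidean length in $\mathcal K\cap\{z_1,\dots,z_{j-1}\}^\perp$. Let $F$ be their span and $s=|z_q|$. By duality,
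$$\|x\|_F:=\inf_{f\in F}\|x-f\|=\max_{z\in\mathcal K\cap F^\perp}\langle z,x\rangle,$$
and every $z$ in this maximum has $|z|\le s$. Put $b=\mathbb E\|\varepsilon\|_F$.

**Step 1: a lower bound on the denominator.** We claim that
$$\mathbb P\{b>3\sqrt q\,\|\varepsilon\|\}\le10/q.\tag{B.1}$$
If $s=0$, then $b=0$ and there is nothing to prove. Otherwise the $z_j$ are orthogonal and have length at least $s$. With $P_F$ the orthogonal projection onto $F$,
$$\|\varepsilon\|\ge\max_j|\langle z_j,\varepsilon\rangle|\ge s|P_F\varepsilon|/\sqrt q.$$
The variable $|P_F\varepsilon|^2$ has mean $q$ and variance $2\sum_{i\ne j}(P_F)_{ij}^2\le2q$. Hence $\|\varepsilon\|\ge s/\sqrt2$, except with probability at most $8/q$.

Next, let $z^*$ attain $\|\varepsilon\|_F$. Replacing $\varepsilon_i$ by an independent copy $\varepsilon_i'$ decreases $\|\varepsilon\|_F$ by at most $|z_i^*||\varepsilon_i-\varepsilon_i'|$. The Efron–Stein inequality [17] gives $\operatorname{Var}\|\varepsilon\|_F\le2s^2$. So $b\le\|\varepsilon\|_F+s\sqrt q$, except with probability at most $2/q$.

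Since $\|\varepsilon\|_F\le\|\varepsilon\|$, the two bounds together give $b\le(1+\sqrt{2q})\|\varepsilon\|$. This proves (B.1).

**Step 2: the prior.** The seminorm $\|\cdot\|$ is a norm on $F$, because it dominates every $|\langle z_j,\cdot\rangle|$. By Auerbach's lemma and the Hahn–Banach theorem, $F$ has a basis $(f_j)$ with $\|f_j\|=1$ whose coordinate functionals extend to $\mathbb R^d$ with $|f_j^*(x)|\le\|x\|$.

The map $\Pi x=\sum_jf_j^*(x)f_j$ is a projection onto $F$ with $\|\Pi x\|\le q\|x\|$. Since $I-\Pi$ vanishes on $F$, it follows that $\|x-\Pi x\|\le(q+1)\|x\|_F$. Define
$$\alpha_\ell=\sum_jN_\ell(f_j),\qquad\eta_\ell=N_\ell(\varepsilon-\Pi\varepsilon)/b.$$
If $b=0$, the numerator of $\eta_\ell$ vanishes for every sign vector, and we set $\eta_\ell=0$. Then $\sum_\ell\alpha_\ell\le q$ and $\sum_\ell\mathbb E\eta_\ell\le q+1$. Put
$$\gamma_\ell=\alpha_\ell+\mathbb E\eta_\ell+\frac1m+\mathbb 1\{\ell=1\},\qquad\pi=\frac{\gamma}{\sum_\ell\gamma_\ell},$$
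and note that $\sum_\ell\gamma_\ell\le5q$.

**Step 3: conclusion.** The Khintchine–Kahane inequality [21] states that $\mathbb EN(\varepsilon)^2\le2(\mathbb EN(\varepsilon))^2$ for every seminorm $N$. Hence $\mathbb E\sum_\ell\eta_\ell^2/\gamma_\ell\le2(q+1)\le4q$. This sum is therefore at most $4q^2$, except with probability at most $1/q$.

Suppose that this bound holds and that $b\le3\sqrt q\|\varepsilon\|$. By (B.1), this has probability at least $1-11/q$. If $\|\varepsilon\|=0$, then $\sum_\ell w_\ell(\varepsilon)^2/\gamma_\ell\le1$. Otherwise $N_\ell(\Pi\varepsilon)\le\alpha_\ell\|\varepsilon\|$ gives $w_\ell(\varepsilon)\le\alpha_\ell+3\sqrt q\,\eta_\ell$, and so
$$\sum_\ell\frac{w_\ell(\varepsilon)^2}{\gamma_\ell}\le2q+18q\cdot4q^2\le74q^3.$$
Multiplying by $\sum_\ell\gamma_\ell\le5q$ proves the lemma. □
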